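# Compositional Finite State Abstractions Below the Noise Floor for Small-Gain Networks of Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional abstraction by disturbance bisimulation represents the random state of each component by a grid point. Its mean-square precision therefore cannot be better than the standard deviation of that state. We ask whether this noise floor can be removed component by component, using local abstractions that do not grow with the network.

We answer this question for networks of stochastic differential equations with Lipschitz coefficients, independent Brownian motions and deterministic sampled inputs. Each component is assumed to contract in mean square, with incoming gains that sum to at most a fixed fraction of the contraction rate. We let abstract states be random variables, and we let neighbors exchange symbols that stand for trajectory segments. For every fixed sampling time and every precision $\varepsilon$, we obtain finite local abstractions that are simultaneously disturbance bisimilar to the components. Their states and symbols take $\exp(O(1/\varepsilon))$ bits, and $O(1/\varepsilon^2)$ bits if neighbors enter the drift additively, regardless of the size and degree of the network. Up to the implied constants, both bounds are optimal in the worst case over networks. This holds even among non-probabilistic compositional models that only track the mean of each component.

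## I. Introduction

A finite state abstraction turns controller synthesis for a continuous system into a problem on a finite graph. For a network, one would like to abstract each component separately and connect the abstractions in the same way as the components. Disturbance bisimulation [2] supports this by treating the neighbors of a component as disturbances that are known up to a prescribed error.

Mallik, Soudjani, Schmuck and Majumdar [1] carried this approach over to stochastic control systems. Their concrete states are random variables, their abstract states are points, and the two are compared in the second moment. The resulting precision has a lower bound that depends on the noise. Some bound of this kind is unavoidable, because no point is closer to a random variable than its standard deviation.

Since [1] regards points as Dirac random variables, it is natural to admit other random variables as abstract states. In a network this raises a new difficulty. The state of one component is a function of all upstream Brownian motions, and that function changes with every upstream input. Its distribution alone is not enough, since downstream components react to correlations. *Can a component be described to precision $\varepsilon$ by a number of symbols that is independent of the surrounding network? If so, how many are needed?*

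Our main contribution is an answer for mean-square contracting components that satisfy a row-sum small-gain condition and have deterministic sampled inputs. We use a version of disturbance bisimulation that compares disturbances over a whole sampling interval. Every precision is then attainable. The worst-case number of bits for a local state or transition label is as follows.

| Dependence of the drift on the neighbors | Bits per component |
|---|---|
| additive, with summable gains | $\Theta(1/\varepsilon^2)$ |
| arbitrary, with summable gains | $\exp(\Theta(1/\varepsilon))$ |
| only Lipschitz in the infinity norm | no bound independent of the network |

The lower bounds use networks that grow as $\varepsilon\to0$. They apply to every finite non-probabilistic compositional model that tracks the means of the components, whatever its symbols represent. For additive coupling, exponents arbitrarily close to two already occur with in- and out-degree two, when the gains are close to the small-gain limit.

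The closest earlier result is that of Zamani, Tkachev and Abate [4], from whom we take the idea of attaching random variables to abstract states. Their states are finite input words, and their construction reaches every precision. It is monolithic, and its size is exponential in the number of controlled components. The recent compositional bisimulation results of [5], for discrete-time systems, pass through the noise-free dynamics, as do [1] and [3]. They therefore retain a noise-dependent error. Compositional finite Markov decision processes [6] have random transitions and give a different type of guarantee. Our lower bounds do not apply to them. Size lower bounds for abstractions of a single deterministic system appear in [7].

Several ideas in the proofs come from other areas. For additive coupling, we show that the Gaussian width of reachable sets obeys a small-gain inequality. This is a dynamic analogue of the layer-by-layer bounds for neural networks in [8]. The general upper bound combines influence estimates with a truncated Hermite expansion, in the spirit of junta theorems [9], compactness criteria on Wiener space [10], and entropy bounds for Lipschitz functions [11]. The lower bounds use partitions by exponential clocks [12] and the fooling-set argument for equality [13].

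Sec. II introduces the networks, and Sec. III constructs their sampled and abstract metric systems. Sec. IV establishes disturbance bisimilarity and bounds the size of the abstractions. Sec. V treats composition and the lower bounds. The proofs are collected in the appendix.

## II. Stochastic Control Systems

### A. Notation

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and the cardinality of a set. For a random variable, $\|Y\|:=(\mathbb E|Y|^2)^{1/2}$. An $\eta$-net of a set $T$ is a subset that has a point within distance $\eta$ of each point of $T$. The logarithm of the least cardinality of an $\eta$-net is $\operatorname{Ent}(T,\eta)$. We fix a sampling time $\tau>0$, the input set $U=[-1,1]^m$ and the set of initial points $D=[-1,1]^n$.

### B. Network of Stochastic Control Systems

Let $I$ be a finite index set, and let $\mathcal N(i)\subseteq I\setminus\{i\}$ be the set of neighbors of $i$. Component $\Sigma_i$ has state space $\mathbb R^n$ and dynamics

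$$d\xi_i=f_i(\xi_i,\mu_i,\nu)\,dt+\sigma_i(\xi_i)\,dB_i. \tag{1}$$

The input $\mu_i$ is deterministic, takes values in $U$, and is constant on each sampling interval $[k\tau,(k+1)\tau)$. The disturbance $\nu=(\nu_j)_{j\in\mathcal N(i)}$ is progressively measurable, with locally bounded second moments. In the network, $\nu_j=\xi_j$.

The $B_i$ are independent $r$-dimensional two-sided Brownian motions on their canonical space $\Omega$. Their increments before time $t$ generate the completed $\sigma$-algebra $\mathcal F_t$. The shifts $(\theta_t\omega)(s)=\omega(t+s)-\omega(t)$ preserve the probability measure.

### C. Incremental Stability and Small Gain

The following two assumptions are in force throughout, except in Prop. V.5.

**Assumption 1 (Lipschitz condition).** There are $L>0$ and gains $a_{ij}\ge0$, with $a_{ij}=0$ for $j\notin\mathcal N(i)$, such that for all $i$ and all arguments

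$$|f_i(x,u,w)-f_i(x',u',w')|\le L|x-x'|+L|u-u'|+\sum_j a_{ij}|w_j-w_j'|,$$

$$|\sigma_i(x)-\sigma_i(x')|\le L|x-x'|,\qquad |f_i(0,0,0)|+|\sigma_i(0)|\le L.$$

**Assumption 2 (Contraction and small gain).** There are $\kappa>0$ and $\gamma\in(0,1)$ such that for all $i$ and all arguments

$$\langle x-x',f_i(x,u,w)-f_i(x',u,w)\rangle+\tfrac12|\sigma_i(x)-\sigma_i(x')|^2\le-\kappa|x-x'|^2,\qquad \sum_j a_{ij}\le\gamma\kappa.$$

The first inequality in Assump. 2 is the sufficient condition of [1], [3] for $\frac12|x-x'|^2$ to be a $\delta$-ISS-$M_2$ Lyapunov function. The noise may be multiplicative or degenerate.

**Definition II.1.** The network is *additively coupled* if every drift has the form $f_i(x,u,w)=g_i(x,u)+\sum_j h_{ij}(w_j)$.

In this case $h_{ij}$ is $a_{ij}$-Lipschitz. From now on, $C$ and $c$ denote positive constants that may change between occurrences and depend only on $n,m,r,L,\kappa,\gamma,\tau$. In particular, they do not depend on $|I|$ or on the graph.

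**Lemma II.2.**

(i) Let $\xi$ solve (1), and let $\xi'$ solve the same equation with an additional progressively measurable, locally square integrable drift $b$. Then, for $t\ge s$,

$$\|\xi(t)-\xi'(t)\|\le e^{-\kappa(t-s)}\|\xi(s)-\xi'(s)\|+\int_s^t e^{-\kappa(t-v)}\|b(v)\|\,dv. \tag{2}$$

For two solutions of (1) with different inputs and disturbances, (2) holds with $L|\mu-\mu'|+\sum_j a_{ij}\|\nu_j-\nu_j'\|$ in place of $\|b\|$.

(ii) There is a constant $S_0\le C$ such that the following holds for $S\in\{S_0,2S_0\}$. If a solution starts in $D$ and $\|\nu_j(t)\|\le S$ for all $j$ and $t$, then $\|\xi(t)\|\le S$ for all $t$. Moreover, $\|\xi(t)-\xi(t')\|\le C|t-t'|^{1/2}$ whenever $|t-t'|\le\tau$.

## III. From Stochastic Control Systems to Metric Systems

We describe a random state by its dependence on the past noise, as seen from the present time. Let $H:=L^2(\mathcal F_0;\mathbb R^n)$. At step $k$, an element $x\in H$ stands for the random variable $x\circ\theta_{k\tau}$.

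A *segment* is an adapted, mean-square continuous $\mathbb R^n$-valued process on $[0,\tau]$. Segments form a Banach space $\mathcal S$ under $\|\zeta\|_\infty:=\sup_t\|\zeta(t)\|$. The end state of a segment is $\zeta^+:=\zeta(\tau)\circ\theta_{-\tau}\in H$.

**Definition III.1.** A *metric system* for component $i$ is a tuple $(X,U',\Lambda,\mathcal W,\delta)$. It has states $X\subseteq H$, inputs $U'\subseteq U$, labels $\Lambda\subseteq\mathcal S$ and disturbances $\mathcal W\subseteq\mathcal S^{\mathcal N(i)}$. The transition map $\delta$ assigns a nonempty subset of $\Lambda\times X$ to each element of $X\times U'\times\mathcal W$. A family of metric systems is *compatible* if $\mathcal W_i=\prod_{j\in\mathcal N(i)}\Lambda_j$ for all $i$.

The label makes explicit the continuous-time evolution that [1], [2] attach to a transition. Let $\Phi_i(x,u,\nu)\in\mathcal S$ be the solution of (1) on $[0,\tau]$ with initial state $x$, input $u$ and disturbance $\nu$.

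**Definition III.2.** The *sampled system* $\mathcal P_\tau(\Sigma_i)$ is $(H,U,\mathcal S,\mathcal S^{\mathcal N(i)},\delta_i)$, where $\delta_i(x,u,\nu)=\{(\zeta,\zeta^+)\}$ with $\zeta=\Phi_i(x,u,\nu)$.

Balls in $H$ are not compact, so we must first identify smaller sets to quantize. For $\Gamma\subseteq\mathcal S$, a *$\Gamma$-signal* is a process $\nu$ on $\mathbb R$ such that, for each integer $k$, the process $\nu(k\tau+\cdot)\circ\theta_{-k\tau}$ agrees on $[0,\tau)$ with some element of $\Gamma$. It may jump at sampling instants.

Set $K_i^0:=\{0\}$, and proceed by induction on $d$.

- A *history of depth $d$* of component $i$ is a solution of (1) that starts from a point of $D$ at a time in $\tau\mathbb Z$, and for which each $\nu_j$ is a $K_j^d$-signal.
- The set $K_i^{d+1}$ consists of $0$ and the restrictions to $[0,\tau]$ of all histories of depth $d$ that start at or before time $0$.

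These sets increase with $d$. Let $K_i$ be the closure of their union, and let $Z_i$ be the closure of $\{\zeta(0):\zeta\in K_i\}$. By Lemma II.2(ii) and induction, all elements of $K_i$ and $Z_i$ have norm at most $S_0$.

**Lemma III.3.** We have $D\subseteq Z_i$. If $x\in Z_i$, $u\in U$ and $\nu\in\prod_{j\in\mathcal N(i)}K_j$, then $\Phi_i(x,u,\nu)\in K_i$ and $\Phi_i(x,u,\nu)^+\in Z_i$.

This invariance covers combinations of neighboring segments that never occur together in the network. Disturbance bisimulation quantifies over these as well.

**Definition III.4.** For $\eta>0$, choose $\eta$-nets $Q_i\subseteq Z_i$, $\Lambda_i\subseteq K_i$ and $\hat U\subseteq U$ of least cardinality. The *abstract system* $\mathcal P_{\tau\eta}(\Sigma_i)$ is $(Q_i,\hat U,\Lambda_i,\prod_{j\in\mathcal N(i)}\Lambda_j,\hat\delta_i)$, where, with $\zeta=\Phi_i(\hat x,\hat u,\hat\nu)$,

$$\hat\delta_i(\hat x,\hat u,\hat\nu):=\{(\hat\zeta,\hat x')\in\Lambda_i\times Q_i:\ \|\hat\zeta-\zeta\|_\infty\le2\eta,\ \|\hat x'-\zeta^+\|\le\eta\}.$$

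These sets are nonempty by Lemma III.3. The transitions carry no probabilities. Randomness enters only through the meaning of the symbols.

## IV. Disturbance Bisimulation

This section contains the upper bounds. We first adapt the relation of [1], [2] to labeled transitions.

**Definition IV.1.** A relation $R$ between the states of two metric systems is a *disturbance bisimulation with precision $\varepsilon$* if every $(x_1,x_2)\in R$ satisfies the following conditions.

(a) $\|x_1-x_2\|\le\varepsilon$.

(b) For each input $u_1$ there is an input $u_2$ with this property: whenever $\|\nu_{1,j}-\nu_{2,j}\|_\infty\le\varepsilon$ for all $j$, and $(\zeta_l,x_l')\in\delta_l(x_l,u_l,\nu_l)$ for $l=1,2$, we have $(x_1',x_2')\in R$ and $\|\zeta_1-\zeta_2\|_\infty\le\varepsilon$.

(c) Condition (b) also holds with the two systems exchanged.

**Remark IV.2.** In [1], disturbances are compared only at the start of the interval. For fixed $\tau$, this creates a second floor, even without noise. Consider $\dot x_1=-x_1+u$ and $\dot x_2=-x_2+\gamma x_1$, started at zero. The inputs $u=\pm1$ give the second component the same initial disturbance, but they lead to $x_2(\tau)=\pm\gamma(1-(1+\tau)e^{-\tau})$. This is why we compare segments.

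**Theorem IV.3.** Under Assumps. 1 and 2, let $\varepsilon\in(0,1]$ and

$$\eta=\frac{(1-\gamma)\varepsilon}{4}\min\Big\{1-e^{-\kappa\tau},\frac\kappa L\Big\}. \tag{3}$$

Then, for every $i$, the relation

$$R_i:=\{(x,\hat x)\in H\times Q_i:\ \|x-\hat x\|\le(1+\gamma)\varepsilon/2\}$$

is a disturbance bisimulation with precision $\varepsilon$ between $\mathcal P_\tau(\Sigma_i)$ and $\mathcal P_{\tau\eta}(\Sigma_i)$. Any two inputs within distance $\eta$ can be matched, and every point of $D$ is related to an abstract state.

Our first main result is that these abstractions are finite, with a size bound that is uniform over networks.

**Theorem IV.4.** Under Assumps. 1 and 2, the following hold for all $i$ and all $\eta\in(0,1]$.

(i) $\operatorname{Ent}(Z_i,\eta)\le\operatorname{Ent}(K_i,\eta)\le\exp(C/\eta)$.

(ii) If the network is additively coupled, then $\operatorname{Ent}(K_i,\eta)\le C/\eta^2$.

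With $\eta$ as in (3), both $\log|Q_i|$ and $\log|\Lambda_i|$ are therefore at most $\exp(C/\varepsilon)$. In the additive case they are at most $C/\varepsilon^2$.

**Remark IV.5.** The theorem counts states and labels. As in [1], an explicit transition table is indexed by all neighbors, so it grows with the in-degree. The nets themselves depend on the upstream dynamics, and we make no claim about the cost of computing them.

## V. Compositional Abstraction

### A. Composition of Approximations

Compatible systems are composed by using the label of each component as a disturbance for the components that it drives. There is a transition from $(x_i)_{i\in I}$ to $(x_i')_{i\in I}$ under $(u_i)_{i\in I}$ if there are labels $\zeta_i$ with

$$(\zeta_i,x_i')\in\delta_i\big(x_i,u_i,(\zeta_j)_{j\in\mathcal N(i)}\big)\quad\text{for all }i. \tag{4}$$

For the sampled systems, this gives the sampled network. If the graph has cycles, (4) is a system of simultaneous constraints, and its solvability for the abstractions needs proof.

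**Theorem V.1.** In the setting of Thm. IV.3, the composition of the systems $\mathcal P_{\tau\eta}(\Sigma_i)$ has a transition from every state under every input.

Moreover, consider any run of it, with states $\hat x_i^k$ and labels $\hat\zeta_i^k$. Let $\xi$ be a solution of the network with $(\xi_i(0),\hat x_i^0)\in R_i$ for all $i$, whose local inputs are within $\eta$ of those of the run. Then, for all $i$, all $k\ge0$ and all $t\in[0,\tau]$,

$$\|\xi_i(k\tau)-\hat x_i^k\circ\theta_{k\tau}\|\le\varepsilon,\qquad \|\xi_i(k\tau+t)-\hat\zeta_i^k(t)\circ\theta_{k\tau}\|\le\varepsilon.$$

As in [2], the guarantee holds for each component separately. It is not a bound on the expected maximum of the errors.

**Corollary V.2.** In Thm. V.1, the abstract states of any $l$ components determine their joint law at time $k\tau$ within $\varepsilon\sqrt l$ in the 2-Wasserstein distance. Furthermore, the point $o=\mathbb E\hat x_i^k$ satisfies

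$$|o-\mathbb E\xi_i(k\tau)|\le\varepsilon,\qquad \|\xi_i(k\tau)-o\|^2\le\min_{y\in\mathbb R^n}\|\xi_i(k\tau)-y\|^2+\varepsilon^2.$$

### B. Lower Bounds

One might hope for much smaller models when only means are of interest. To examine this, we drop all interpretation of the symbols.

**Definition V.3.** A *finite compositional model* assigns the following data to each component:

- a finite state set $Q_i$, an initial state, and an output map $o_i:Q_i\to\mathbb R^n$;
- a finite label set $\Lambda_i$;
- a map $\delta_i$ from $Q_i\times U\times\prod_{j\in\mathcal N(i)}\Lambda_j$ to the nonempty subsets of $\Lambda_i\times Q_i$.

We require that (4) is always solvable. The model *tracks means within $\varepsilon$* if, for every input sequence and every run, the output of each component $i$ at each step $k$ is within $\varepsilon$ of $\mathbb E\xi_i(k\tau)$. Here $\xi$ is the network solution from zero under the same inputs.

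This includes models in which components read the current states of their neighbors, since the label may be the current state. By Cor. V.2, our abstractions with rounded inputs track means within $\varepsilon$. Our second main result shows that their size cannot be improved in order.

**Theorem V.4.** Let $n=m=r=L=\kappa=1$, and fix $\tau>0$, $\gamma\in(0,1)$ and $p<2/(1+2\log_2(1/\gamma))$. For every sufficiently small $\varepsilon$, and for each case below, there is an acyclic network satisfying Assumps. 1 and 2 for which every finite compositional model that tracks means within $\varepsilon$ has a component with

(i) $\log|\Lambda_i|\ge\exp(c/\varepsilon)$;

(ii) $\log|\Lambda_i|\ge c/\varepsilon^2$, the network being additively coupled;

(iii) $\log|\Lambda_i|\ge\varepsilon^{-p}$, the network being additively coupled with in- and out-degrees at most two.

The same bounds hold for every compatible family of finite metric systems that are disturbance bisimilar to the $\mathcal P_\tau(\Sigma_i)$ with precision $\varepsilon$, provided the zero states are related to abstract states. For such families, (i) and (ii) also hold for the number of states.

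Finally, the sum of the gains cannot be replaced by a Lipschitz constant for the infinity norm, which is the norm used in [1].

**Proposition V.5.** Keep the constants of Thm. V.4, but replace $\sum_j a_{ij}|w_j-w_j'|$ in Assump. 1 by $\gamma\max_j|w_j-w_j'|$ and drop the row-sum condition. There is an $\varepsilon>0$ such that, for every $N$, some acyclic network requires a component with at least $N$ labels to track means within $\varepsilon$.

## VI. Conclusion

For mean-square contracting components under a row-sum small-gain condition, the noise floor of compositional abstraction can be removed at any sampling time. It suffices to quantize random variables and trajectory segments in place of points. The number of bits per component is then bounded independently of the network. Its worst-case order is $\varepsilon^{-2}$ for additive coupling and $\exp(\Theta(1/\varepsilon))$ in general, and tracking means alone already incurs this cost. We have not determined the optimal size for a fixed degree and a fixed gain, nor treated inputs that depend on the observed sample path.

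## Appendix

Throughout, $\lambda:=(1-\gamma)\kappa/2$ and $\kappa':=\kappa-\lambda$, so that $\gamma\kappa/\kappa'<1$. Lemmas II.2 and III.3 are proved in Part D, independently of Parts A–C.

### A. Proof of Thm. IV.4(i)

The first inequality holds because $\zeta\mapsto\zeta(0)$ is 1-Lipschitz. For the second, we show that the $p$-th most influential Gaussian coordinate of a reachable state has influence at most $C/p$. We then count the Hermite polynomials that matter.

Let $A=(a_{ij})$ and $P:=\sum_{k\ge0}(A/\kappa')^k$. With $\delta_{lj}$ the Kronecker symbol,

$$\sum_jP_{ij}\le C,\qquad a_{lj}\le\sum_q a_{lq}P_{qj}=\kappa'(P_{lj}-\delta_{lj}). \tag{5}$$

**Step 1: Perturbing one Brownian motion.** Fix $j$ and an interval $J=[s,s+h]$ contained in a closed sampling interval. Let $\chi:\mathbb R\to\mathbb R^r$ be measurable, vanish outside $J$ and satisfy $|\chi|\le h^{-1/2}$. Put $\beta=h$ if $\int\chi=0$, and $\beta=\tau$ otherwise. Let $T_\rho:\Omega\to\Omega$ be the Cameron–Martin shift that adds $\rho\int_0^\cdot\chi$ to $B_j$.

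We claim that there are constants $C_1,C_2,\rho_0>0$ such that, for all $l$ and $d$, every $K_l^d$-signal $\nu$ satisfies

$$\|\nu(t)\circ T_\rho-\nu(t)\|\le|\rho|\Big(C_2\beta P_{lj}e^{-\lambda(t-s)}+C_1\sqrt h\,\delta_{lj}\mathbf 1_{t<s+h}\Big) \tag{6}$$

for $t\ge s$ and $|\rho|\le\rho_0$. Before time $s$, the left side vanishes by adaptedness.

The constant $C_1$ is determined in (8) below, independently of $C_2$ and $\rho_0$. We take $C_2=C_1\max\{1,\kappa'\sqrt\tau e^{\kappa\tau}\}$. We then choose $\rho_0\le1$ so that the right side of (6) is at most $S_0$.

The claim is trivial for $d=0$. Assume it for $d$. On each sampling interval, a $K_l^{d+1}$-signal is zero or agrees with a history $\xi$ of depth $d$. It thus suffices to prove (6) for such a history.

Let $\nu$ now denote the disturbance of $\xi$, and put $\xi'=\xi\circ T_\rho$. Let $\xi''$ solve (1) with the same start and input as $\xi$, but with disturbance $\nu\circ T_\rho$. By the induction hypothesis this disturbance is bounded by $2S_0$, so Lemma II.2(ii) applies to $\xi''$. From (2), (5) and the induction hypothesis,

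$$\begin{aligned}
\|\xi''(t)-\xi(t)\|&\le|\rho|C_2\beta(P_{lj}-\delta_{lj})\big(e^{-\lambda(t-s)}-e^{-\kappa(t-s)}\big)+|\rho|C_1a_{lj}h^{3/2}e^{\kappa\tau}e^{-\kappa(t-s)}\\
&\le|\rho|C_2\beta(P_{lj}-\delta_{lj})e^{-\lambda(t-s)}.
\end{aligned} \tag{7}$$

The last step uses (5), the bound $h^{3/2}\le\beta\sqrt\tau$ and the choice of $C_2$.

If $l\ne j$, or if $\xi$ starts at or after $s+h$, then $\xi'=\xi''$ by pathwise uniqueness, and (6) follows. Otherwise $l=j$, the history starts at or before $s$, and $\xi'$ solves the equation of $\xi''$ with the additional drift $\rho\sigma_j(\xi')\chi$. For $t\in J$, the difference $Y=\xi'-\xi''$ satisfies

$$Y(t)=\int_s^t\Delta f\,dv+\int_s^t\Delta\sigma\,dB_j+\rho\int_s^t\Delta\sigma\,\chi\,dv+\rho\int_s^t\sigma_j(\xi'')\chi\,dv,$$

where $|\Delta f|,|\Delta\sigma|\le L|Y|$. Since $\int|\chi|^2\le1$, the Cauchy–Schwarz inequality and Itô's isometry give

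$$\|Y(t)\|^2\le C\int_s^t\|Y\|^2\,dv+C\rho^2h.$$

By Gronwall's inequality, $\|Y\|\le C|\rho|\sqrt h$ on $J$.

At $t=s+h$, each of the first three terms in the formula for $Y$ therefore has norm at most $C|\rho|h$. The fourth has norm at most $C|\rho|\sqrt\tau$. If $\int\chi=0$, we may replace $\sigma_j(\xi''(v))$ in that term by $\sigma_j(\xi''(v))-\sigma_j(\xi''(s))$, and Lemma II.2(ii) improves its bound to $C|\rho|h$. In both cases $\|Y(s+h)\|\le C|\rho|\beta$. Applying (2) after time $s+h$ yields

$$\|Y(t)\|\le C_1|\rho|\big(\beta e^{-\kappa(t-s)}+\sqrt h\,\mathbf 1_{t<s+h}\big). \tag{8}$$

Adding (7) and (8) proves (6).

**Step 2: Ordering the Gaussian coordinates.** Fix $i$ and $t\in[0,\tau)$. Divide $(-\infty,t]$ into $J_0=[0,t]$, omitted if $t=0$, and $J_k=[-k\tau,(1-k)\tau]$ for $k\ge1$.

On each $J_k$ take the orthonormal Haar basis. At level $\ell\ge0$ it has $2^\ell$ functions of mean zero, with supports of length at most $\tau2^{-\ell}$. It also has one constant function, which we assign to level zero. Integrating these functions against the coordinates of all $B_j$ gives independent standard Gaussian variables that generate $\mathcal F_t$. The shift $T_\rho$ associated with one of them adds $\rho$ to that variable and fixes the others.

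Let $F=\zeta(t)$ with $\zeta\in\bigcup_dK_i^d$. All the supports end by time $t$, so the last term of (6) vanishes. Hence

$$\|F\circ T_\rho-F\|\le|\rho|\,b,\qquad b:=w_{jk}2^{-\ell},\qquad w_{jk}:=CP_{ij}e^{-\lambda k\tau}.$$

For given $j$, $k$ and $y>0$, at most $2rw_{jk}/y$ coordinates have $b\ge y$. Also, $\sum_{j,k}w_{jk}\le C$ by (5). We can thus list the coordinates with $b>0$ as $G_1,G_2,\dots$ in such a way that their bounds satisfy $b_p\le C/p$. This list does not depend on $F$.

**Step 3: Counting Hermite polynomials.** Expand $F=\sum_\alpha F_\alpha\mathsf H_\alpha$ in the orthonormal Hermite polynomials of all the coordinates. Let $T_\rho$ shift $G_p$, and let $1_p$ be the corresponding unit multi-index. The Gaussian change of variables gives

$$\frac{d}{d\rho}\Big|_{\rho=0}\mathbb E[(F\circ T_\rho)\mathsf H_\alpha]=\mathbb E[F(G_p\mathsf H_\alpha-\partial_p\mathsf H_\alpha)]=\sqrt{\alpha_p+1}\,F_{\alpha+1_p}.$$

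Bessel's inequality for $(F\circ T_\rho-F)/\rho$ and Fatou's lemma then give

$$\sum_\alpha\alpha_p|F_\alpha|^2\le b_p^2\le C/p^2.$$

The same argument shows that coordinates with $b=0$ do not occur in the expansion.

Fix an integer $M\ge1$. Put $\varpi(x)=\min\{x^{3/2},x^{1/2}\}$ and $[\alpha]=\sum_p\varpi(p/M)\alpha_p$. Then

$$\sum_\alpha[\alpha]\,|F_\alpha|^2\le C\Big(M^{-3/2}\sum_{p\le M}p^{-1/2}+M^{-1/2}\sum_{p>M}p^{-3/2}\Big)\le\frac CM.$$

Discarding all terms with $[\alpha]>M$ therefore changes $F$ by at most $C/M$ in norm. The number of remaining multi-indices is at most

$$\sum_\alpha e^{M-[\alpha]}=e^M\prod_{p\ge1}\big(1-e^{-\varpi(p/M)}\big)^{-1}\le\exp\Big(M+M\int_0^\infty-\log\big(1-e^{-\varpi(x)}\big)\,dx\Big)\le e^{CM},$$

because the integrand is decreasing and integrable.

Thus all values $\zeta(t)$ lie within $C/M$ of a ball of radius $S_0$ in one subspace of dimension at most $ne^{CM}$. They can be covered by $(1+2S_0M)^{ne^{CM}}$ balls of radius $C/M$.

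Apply this at the $M^2$ times $k\tau/M^2$, $0\le k<M^2$. By the Hölder bound of Lemma II.2(ii), $K_i$ is covered by at most

$$\exp\big(M^2ne^{CM}\log(1+2S_0M)\big)$$

sets of diameter at most $C/M$. Taking $M=\lceil C/\eta\rceil$ completes the proof. ∎

### B. Proof of Thm. IV.4(ii)

For a subset $T$ of a real Hilbert space, the *Gaussian width* $\operatorname{gw}(T)$ is the supremum of $\mathbb E\max_{y\in T'}\mathsf G(y)$ over finite $T'\subseteq T$. Here $\mathsf G$ is a centered Gaussian process, on an auxiliary probability space, whose covariance is the inner product. We use three facts.

- **(W1)** Width is unchanged by translation and closure, and $\operatorname{gw}(T+T')\le\operatorname{gw}(T)+\operatorname{gw}(T')$. The same bound follows for Cartesian products. Also, $\operatorname{gw}(T\cup T')\le\operatorname{gw}(T)+\operatorname{gw}(T')+\operatorname{diam}(T\cup T')$, since $T\cup T'\subseteq(T-y)+(T'-y')+\{y,y'\}$ for $y\in T$ and $y'\in T'$.
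- **(W2)** An $a$-Lipschitz map between subsets of Hilbert spaces multiplies width by at most $a$. This is the Sudakov–Fernique inequality [14, Thm. 7.2.11].
- **(W3)** $\operatorname{Ent}(T,\eta)\le C\operatorname{gw}(T)^2/\eta^2$. This is Sudakov's inequality [14, Thm. 7.4.1].

**Step 1: A small-gain inequality for the width.** Let

$$W_d:=\sup_{i\in I,\ t\in[0,\tau]}\operatorname{gw}\{\zeta(t):\zeta\in K_i^d\}.$$

We show that

$$W_{d+1}\le C+(\gamma\kappa/\kappa')W_d. \tag{9}$$

Since $W_0=0$, this gives $W_d\le C$ for all $d$.

Take finitely many histories $\xi^\alpha$ of depth $d$ of component $i$. Fix a sampling interval $[t_0,t_1]$ and consider those that have started by $t_0$. Let $u^\alpha$ be their inputs on this interval, and let $z^\alpha=\sum_jh_{ij}(\nu_j^\alpha)$. By (W1) and (W2), $\operatorname{gw}\{z^\alpha(t)\}_\alpha\le\gamma\kappa W_d$. Define

$$R(t)^2:=\frac{L^2}{2\lambda}\int_t^{t_1}e^{2\kappa'(v-t)}dv,\qquad V(t):=\operatorname{gw}\{(\xi^\alpha(t),R(t)u^\alpha)\}_\alpha,$$

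with $R\ge0$. The function $V$ is continuous on $[t_0,t_1]$, because the family is finite.

Let $\varphi_{t,v}(x,u)$ be the value at time $v$ of the solution of the uncoupled equation $d\varphi=g_i(\varphi,u)\,dv+\sigma_i(\varphi)\,dB_i$, started from $x$ at time $t$. For the difference of two such solutions, Assump. 2 gives

$$\frac{d}{dv}\|\Delta\varphi\|^2\le-2\kappa\|\Delta\varphi\|^2+2L\|\Delta\varphi\||\Delta u|\le-2\kappa'\|\Delta\varphi\|^2+\frac{L^2}{2\lambda}|\Delta u|^2.$$

Since $(R^2)'=-2\kappa'R^2-L^2/(2\lambda)$, the sum $\|\Delta\varphi\|^2+R^2|\Delta u|^2$ decays at rate at least $2\kappa'$. For $t<t+h\le t_1$, the map

$$(x,R(t)u)\mapsto(\varphi_{t,t+h}(x,u),R(t+h)u)$$

is therefore $e^{-\kappa'h}$-Lipschitz.

By (2), $\|\xi^\alpha(v)-\varphi_{t,v}(\xi^\alpha(t),u^\alpha)\|=O(h)$ on $[t,t+h]$. Subtracting the two integral equations, and using the mean-square right continuity of $z^\alpha$, we obtain

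$$\xi^\alpha(t+h)=\varphi_{t,t+h}(\xi^\alpha(t),u^\alpha)+hz^\alpha(t)+o(h)\quad\text{in }L^2.$$

As the family is finite, (W1) and (W2) imply

$$V(t+h)\le e^{-\kappa'h}V(t)+h\gamma\kappa W_d+o(h).$$

The upper right derivative of $V$ is thus at most $-\kappa'V+\gamma\kappa W_d$.

At a sampling instant, new histories join from $D$, the inputs change, and $R$ is reset from zero to a constant. All states have norm at most $S_0$, while $\operatorname{gw}(D)\le n$ and $\operatorname{gw}(U)\le m$. By (W1), $V$ increases by at most $C$. Starting from the earliest initial time, we conclude that

$$V(t)\le\frac{C}{1-e^{-\kappa'\tau}}+\frac{\gamma\kappa}{\kappa'}W_d$$

at all times. Projecting onto the first coordinate and adjoining $0$ proves (9).

**Step 2: Width of the segments.** Let $\mathcal H=L^2(\Omega\times[0,\tau];\mathbb R^n)$. On $[0,\tau]$, write a history as

$$\xi(t)=Y(t)+\int_0^t\sigma_i(\xi)\,dB_i,\qquad Y=\mathbf 1_{[0,\tau]}\,\xi(0)+\int_0^\tau\mathbf 1_{[v,\tau]}\big(g_i(\xi(v),u)+z(v)\big)\,dv.$$

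By Step 1, (W1) and (W2), the possible values of $\xi(0)$ have width at most $C$. So do the possible values of $g_i(\xi(v),u)+z(v)$, for each $v$. The map $y\mapsto\mathbf 1_{[v,\tau]}y$ into $\mathcal H$ is $\sqrt\tau$-Lipschitz. Applying (W1) to Riemann sums shows that every finite family of processes $Y$ has width at most $C$ in $\mathcal H$.

For two histories,

$$\|\Delta\xi(t)\|^2\le2\|\Delta Y(t)\|^2+2L^2\int_0^t\|\Delta\xi\|^2\,dv.$$

By Gronwall's inequality, $Y\mapsto\xi$ is $C$-Lipschitz in $\mathcal H$. Hence every $K_i$ has width at most $C$ in $\mathcal H$.

**Step 3: Entropy in the uniform norm.** The segment $\Phi_i(x,u,\nu)$ depends only on the triple $(x,u,z)$, where $z=\sum_jh_{ij}(\nu_j)$. As $x\in Z_i$, $u\in U$ and $\nu_j\in K_j$ vary, these triples form a set of width at most $C$ in $H\times\mathbb R^m\times\mathcal H$. By (2),

$$\|\Delta\Phi_i\|_\infty\le\|\Delta x\|+L\tau|\Delta u|+\sqrt\tau\,\|\Delta z\|_{\mathcal H}.$$

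The images of the triples, together with $0$, form a dense subset of $K_i$. Applying (W3) to the triples gives $\operatorname{Ent}(K_i,\eta)\le C/\eta^2$. ∎

### C. Proof of Thm. V.4

All components in this part are scalar and start at zero. The only noisy ones are the *sources* $dO_k=-O_k\,dt+dB_k$, for $k=1,\dots,N$. We write $(\mathcal Jg)(t)=\int_0^te^{-(t-s)}g(s)\,ds$, and $\operatorname{sat}$ for the projection onto $[-1,1]$.

**Step 1: Codes.** For nonnegative weights $\pi_s$ on a finite set, with sum $\bar\pi>0$, there is a set $\mathcal C$ of sign vectors such that

$$\log|\mathcal C|\ge\frac{\bar\pi^2}{8\sum_s\pi_s^2},\qquad \sum_{s:\,v_s\ne v_s'}\pi_s\ge\frac{\bar\pi}4\quad\text{for distinct }v,v'\in\mathcal C. \tag{10}$$

Indeed, take a maximal set with the second property. The open balls of weighted Hamming radius $\bar\pi/4$ around its elements cover the cube. By Hoeffding's inequality, each ball contains at most a fraction $\exp(-\bar\pi^2/(8\sum_s\pi_s^2))$ of the cube.

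**Step 2: Reduction to an equality test.** Each network below has a shared part, which contains the sources and receives fixed inputs. The shared part drives two identical subnetworks, whose inputs encode words $v,v'\in\mathcal C$. Each subnetwork ends in a *hub*. The hub trajectories are denoted by $x^v$ and $x^{v'}$. Two further components, with inputs fixed at zero, compare them:

$$\dot z_1=-z_1+\tfrac\gamma2(x^v-x^{v'}),\qquad \dot z_2=-z_2+\gamma|z_1|.$$

If $v=v'$, then $z_2\equiv0$. Suppose that, at some sampling instant $T$,

$$\mathbb Ez_2(T)>2\varepsilon\quad\text{whenever }v\ne v'. \tag{11}$$

We claim that the label set $\Lambda$ of the first hub then satisfies

$$(T/\tau)\log|\Lambda|\ge\log|\mathcal C|. \tag{12}$$

Consider a model that tracks means, and fix one choice from each set of local transitions. The network is acyclic, so each input sequence now determines a run. In this run, the labels of the first hub depend only on $v$, and those of the second hub only on $v'$. Suppose that distinct $v,v'$ give the first hub the same $T/\tau$ labels. Then the model of $z_2$ has the same output at time $T$ for the pairs $(v,v)$ and $(v',v)$. This contradicts (11), and (12) follows.

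Now consider a disturbance bisimilar family. Applying Def. IV.1(b) in topological order gives, for each $v$, a run whose states and labels are within $\varepsilon$ of the true ones. If distinct $v,v'$ gave the first hub the same labels, then $\|x^v(t)-x^{v'}(t)\|\le2\varepsilon$ on $[0,T]$. This would imply $\mathbb Ez_2(T)\le\varepsilon$, again contradicting (11). If, in addition, the variables $x^v(T)$ are pairwise more than $2\varepsilon$ apart, the hub needs at least $|\mathcal C|$ states.

**Step 3: Additive networks.** Take (10) with $N$ equal weights. Then $\log|\mathcal C|\ge N/8$, and distinct words differ in at least $N/4$ places.

Each subnetwork has leaves $\dot y_k=-y_k+u_k+\gamma O_k$ with constant inputs $u_k=v_k$. Thus $y_k=v_ka+G_k$, where

$$a(t)=1-e^{-t},\qquad G_k(t)=\gamma\int_0^t(t-s)e^{-(t-s)}dB_k(s).$$

Above the leaves, place a complete tree of height $\ell$ and constant arity, with the hub as its root. An internal node $x$ has drift $-x$ plus $\gamma$ times the average of its children, except that a leaf contributes $\cos y_k$ in place of $y_k$. This network is additively coupled and satisfies both assumptions. We have

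$$x^v=\frac{\gamma^\ell}N\sum_k\mathcal J^\ell\cos y_k,\qquad z_1=\frac{\gamma^{\ell+1}}N\sum_k\frac{v_k'-v_k}2\,X_k,\qquad X_k:=\mathcal J^{\ell+1}(\sin a\,\sin G_k).$$

The processes $X_k$ are independent, identically distributed, symmetric and bounded by one. Khintchine's inequality, applied conditionally on the $|X_k(t)|$, and the Cauchy–Schwarz inequality give

$$\mathbb E|z_1(t)|\ge c\,\gamma^\ell N^{-1/2}\,\mathbb E|X_1(t)|\quad\text{for }v\ne v'. \tag{13}$$

We also have

$$\mathbb E[\sin G_1(s)\sin G_1(s')]=e^{-(\|G_1(s)\|^2+\|G_1(s')\|^2)/2}\sinh\mathbb E[G_1(s)G_1(s')]. \tag{14}$$

By the formula for $G_1$, this is positive for $s,s'>0$. It is at least $c$ when $s,s'\ge1$ and $|s-s'|\le1$.

For (ii), take $\ell=1$ and $T=\tau$. By (14), both $X_1(t)$ and $\mathcal J(\sin a\sin G_1)(t)$ have positive variance for $t>0$. Hence $\mathbb Ez_2(\tau)$ and $\|x^v(\tau)-x^{v'}(\tau)\|$ are at least $c/\sqrt N$. Choose the largest $N$ with $c/\sqrt N>2\varepsilon$, and apply Step 2.

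For (iii), take a binary tree, so that $N=2^\ell$ and all in- and out-degrees are at most two. The kernel $t^\ell e^{-t}/\ell!$ of $\mathcal J^{\ell+1}$ is a probability density with mean $\ell+1$. Its masses $m_1,\dots,m_{2\ell+2}$ on the first $2\ell+2$ unit intervals therefore sum to at least $1/2$. For $t\ge2\ell+3$, (14) yields

$$\mathbb E|X_1(t)|\ge\mathbb EX_1(t)^2\ge c\sum_km_k^2\ge c/\ell.$$

Let $T$ be the first sampling instant after $2\ell+4$. By (13), $\mathbb Ez_2(T)\ge c\gamma^\ell2^{-\ell/2}/\ell$. Choose the largest $\ell$ for which this bound exceeds $2\varepsilon$. Then (12) gives

$$\log|\Lambda|\ge c\,2^\ell/\ell=\varepsilon^{-2/(1+2\log_2(1/\gamma))+o(1)},$$

which proves (iii).

**Step 4: Many Lipschitz functions of the sources.** For (i), add the components $\dot y_k=-y_k+\gamma u_k\operatorname{sat}(O_k)$ to the shared part. Their input is $1$ on the first sampling interval and $0$ afterwards. The variables $Y_k=y_k(\tau)$ are independent, identically distributed and take values in $[-1,1]$. They are not constant, since Wiener measure has full support. Write $Y=(Y_1,\dots,Y_N)$.

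For $s\in\{-1,1\}^N$, let $E_s$ be independent exponential variables of mean one, on an auxiliary probability space. For $y\in\mathbb R^N$, define

$$l_s(y)=\langle s,y\rangle-\log E_s,\qquad \psi_s(y)=\min\Big\{1,\big(l_s(y)-\max_{s'\ne s}l_{s'}(y)\big)_+\Big\}.$$

Each $\psi_s$ is 2-Lipschitz for the $\ell^1$ norm. At each point, at most one of them is nonzero.

The variables $e^{-l_s(y)}$ are independent exponentials with rates proportional to the probabilities $p_y(s)=\prod_ke^{s_ky_k}/(2\cosh y_k)$. Therefore

$$\Pr(\psi_s(y)>0)=p_y(s),\qquad \Pr(\psi_s(y)=1)=\frac{p_y(s)}{p_y(s)+e(1-p_y(s))}\ge\frac{p_y(s)}e.$$

Put $\pi_s=\mathbb E_Y\psi_s(Y)$. Then $\sum_s\pi_s\le1$, and $\mathbb E_E\sum_s\pi_s\ge1/e$. For an independent copy $Y'$ of $Y$,

$$\mathbb E_E\sum_s\pi_s^2\le\mathbb E\sum_s\sqrt{p_Y(s)p_{Y'}(s)}=\varrho^N,\qquad \varrho:=\mathbb E\frac{\cosh((Y_1+Y_1')/2)}{\sqrt{\cosh Y_1\cosh Y_1'}}.$$

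Strict convexity of $\log\cosh$ gives $\varrho<1$, and $\varrho$ depends only on $\tau$ and $\gamma$. By averaging, we can fix values of the $E_s$ for which

$$\sum_s\pi_s-\frac{\varrho^{-N}}{2e}\sum_s\pi_s^2\ge\frac1{2e}.$$

Then $\bar\pi\ge1/(2e)$ and $\sum_s\pi_s^2\le2e\varrho^N$. The code in (10) thus has $\log|\mathcal C|\ge c\varrho^{-N}$.

For $v\in\mathcal C$, put $\Psi(y,v)=\sum_sv_s\psi_s(y)\in[-1,1]$. For distinct codewords,

$$\mathbb E|\Psi(Y,v)-\Psi(Y,v')|=\sum_s\pi_s|v_s-v_s'|\ge\frac1{4e}. \tag{15}$$

At most two of the $\psi_s$ are nonzero on any pair of points. Together with (15) and $|\Psi|\le1$, this gives

$$|\Psi(y,v)-\Psi(y',v')|\le4\sum_k|y_k-y_k'|+8e\sum_s\pi_s|v_s-v_s'| \tag{16}$$

on $\mathbb R^N\times\mathcal C$. By McShane's extension formula, followed by $\operatorname{sat}$, we extend $\Psi$ to all real arguments while preserving (16) and $|\Psi|\le1$.

**Step 5: Realizing these functions.** Add a shared clock $\dot q=-q+u$, with input $1$ on the first interval and $0$ afterwards. Each subnetwork has components $\dot b_s=-b_s+u_s$, with input $v_s$ on the first interval and $0$ afterwards. Put $\vartheta=1-e^{-\tau}$ and $q_0=\vartheta e^{-\tau}$. On $[\tau,2\tau]$,

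$$q\ge q_0,\qquad \vartheta y_k/q=Y_k,\qquad b_s/q=v_s.$$

The function $[w]_q:=\operatorname{sat}(w/\max\{q,q_0\})$ is $1/q_0$-Lipschitz in each argument. Define the hub by

$$\dot x=-x+\frac{c_0u}N\,\Psi\big(([\vartheta y_k]_q)_k,([b_s]_q)_s\big),\qquad c_0=\frac{\gamma q_0}{52}.$$

By (16), its gains sum to at most $2c_0(4N+8e)/(Nq_0)\le\gamma$. Both assumptions therefore hold.

Give the hub input $0$ on the first interval and $1$ on the second. For $t\in[\tau,2\tau]$,

$$x^v(t)=\frac{c_0}N\big(1-e^{-(t-\tau)}\big)\Psi(Y,v).$$

By (15), both $\mathbb Ez_2(2\tau)$ and $\|x^v(2\tau)-x^{v'}(2\tau)\|$ are at least $c/N$ for $v\ne v'$. Choose the largest $N$ with $c/N>2\varepsilon$. Since $\log|\mathcal C|\ge c\varrho^{-N}$, Step 2 with $T=2\tau$ proves (i). ∎

### D. Proof of other statements

*Lemma II.2.* Let $\Delta(t)=\|\xi(t)-\xi'(t)\|$. Itô's formula and Assump. 2 give $(\Delta^2)'\le-2\kappa\Delta^2+2\Delta\|b\|$ almost everywhere. For $y>0$, the derivative of $(e^{2\kappa t}\Delta^2+y)^{1/2}$ is therefore at most $e^{\kappa t}\|b\|$. Integrating and letting $y\to0$ proves (2). For different inputs and disturbances, take $b=f_i(\xi',\mu',\nu')-f_i(\xi',\mu,\nu)$.

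For (ii), Assump. 2 with $x'=0$ gives

$$\frac d{dt}\|\xi\|^2\le-2\kappa\|\xi\|^2+2\|\xi\|\big(\gamma\kappa S+L+L\sqrt m+L^2\big)+L^2.$$

Choose $S_0\ge\sqrt n$ so large that, for every $S\ge S_0$, the right side is negative whenever $\|\xi\|\ge S$. This proves the moment bound. The drift and diffusion are then bounded in $L^2$, and Itô's isometry gives the Hölder bound. ∎

*Lemma III.3.* Histories that start at time zero show that $D\subseteq Z_i$. Suppose first that $x$ is the value at time zero of a history of depth $d$, and that $\nu_j\in K_j^d$ for all $j$. Replacing the input and disturbance of this history on $[0,\tau)$ by $u$ and $\nu$ gives another history of depth $d$. Hence $\Phi_i(x,u,\nu)\in K_i^{d+1}$. Shifting the new history back by $\tau$ shows that $\Phi_i(x,u,\nu)^+\in Z_i$. The general case follows because the sets increase with $d$ and $\Phi_i$ is continuous by (2). ∎

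*Thm. IV.3.* Put $\varepsilon'=(1+\gamma)\varepsilon/2$. Condition (a) is immediate. Let $(x,\hat x)\in R_i$, $|u-\hat u|\le\eta$ and $\|\nu_j-\hat\nu_j\|_\infty\le\varepsilon$ for all $j$. By (2) and (3),

$$\begin{aligned}
\|\Phi_i(x,u,\nu)(t)-\Phi_i(\hat x,\hat u,\hat\nu)(t)\|&\le e^{-\kappa t}\varepsilon'+(1-e^{-\kappa t})(\gamma\varepsilon+L\eta/\kappa)\\
&\le\varepsilon'-(1-e^{-\kappa t})(1-\gamma)\varepsilon/4.
\end{aligned}$$

The labels therefore differ by at most $\varepsilon'+2\eta\le\varepsilon$. At $t=\tau$ the bound is at most $\varepsilon'-\eta$, so the successors are related. For (b), choose $\hat u\in\hat U$ within $\eta$ of $u$. For (c), choose $u=\hat u$. The last assertion follows from $D\subseteq Z_i$ and $\eta\le\varepsilon'$. ∎

*Thm. V.1.* Fix abstract states $\hat x_i$ and inputs $\hat u_i$. Define $\mathcal G$ by

$$\mathcal G(\zeta)_i=\Phi_i\big(\hat x_i,\hat u_i,(\zeta_j)_{j\in\mathcal N(i)}\big).$$

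By Lemma III.3, $\mathcal G$ maps the complete space $\prod_iK_i$ into itself. By (2), it is a $\gamma$-contraction for the norm $\max_i\|\zeta_i\|_\infty$. Let $\zeta^*$ be its fixed point, and choose $\hat\zeta_i\in\Lambda_i$ within $\eta$ of $\zeta_i^*$. Then $\|\hat\zeta_i-\mathcal G(\hat\zeta)_i\|_\infty\le(1+\gamma)\eta\le2\eta$. Choosing $\hat x_i'\in Q_i$ within $\eta$ of $\mathcal G(\hat\zeta)_i^+$ solves (4).

Now take any solution of (4), starting from abstract states related to the true ones. Let $b$ be the largest distance between one of its labels and the corresponding true segment. By (2),

$$b\le\max\{\varepsilon',\ \gamma b+L\eta/\kappa\}+2\eta\le\max\{\varepsilon,\ \gamma b+\tfrac34(1-\gamma)\varepsilon\}.$$

Hence $b\le\varepsilon$, and Thm. IV.3 shows that the successor states are related. Induction on $k$ completes the proof, since the shifts preserve the norm. ∎

*Cor. V.2.* Thm. V.1 provides a coupling of the two joint laws with mean-square cost at most $l\varepsilon^2$. The remaining claims follow from $|\mathbb EY|\le\|Y\|$ and from $\|\xi-o\|^2=\|\xi-\mathbb E\xi\|^2+|\mathbb E\xi-o|^2$. ∎

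*Prop. V.5.* Use the construction in Step 2 of Part C, with $\mathcal C$ the set of the $N$ standard basis vectors. Each subnetwork has components $\dot b_k=-b_k+u_k$, with $u_k=v_k$, and the hub

$$\dot x=-x+\gamma\max_k\min\{b_k,|O_k|\}.$$

All couplings are $\gamma$-Lipschitz in the infinity norm. The $k$-th basis vector gives the hub trajectory $\gamma\mathcal J\min\{1-e^{-t},|O_k|\}$. These $N$ processes are independent and identically distributed. They are not deterministic on $[0,\tau]$, because $\mathcal J$ is injective. For distinct words, $\mathbb Ez_2(\tau)$ is therefore a positive constant that does not depend on $N$. For any $\varepsilon$ below half of this constant, (12) gives $|\Lambda|\ge N$. ∎
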